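# The Price of First-Order Motion Planning for High-Order Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic robots are often steered by a first-order feedback planner, which chooses the route from position alone. We determine the worst-case cost of this restriction against globally time-optimal motion. We consider rest-to-rest motion of a fully actuated robot whose $n$th derivative, $n\ge2$, is bounded in Euclidean norm, in a planar free space made of $m$ convex polygons. Some first-order planner, with its paths optimally timed, is within a factor $O((\log m)^{1-1/n})$ of optimal from every start. In some environments every first-order planner with a dense domain loses this factor from some start. This holds for any smoother, motion prediction or reference governor that keeps the homotopy class of the reference path. For $n=2$ with a speed limit, and cells of diameter at most twice the braking distance, the worst-case loss is additive and amounts to $\Theta(\log m)$ stops. Without a speed limit, a third dimension or one bit of planner memory reduces the factor to a constant. The upper bounds are existence results built from near-optimal open-loop motions.

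## I. Introduction

A first-order feedback planner assigns a direction of travel to each position. İşleyen, van de Wouw and Arslan [1] show how a robot of any order can follow such a planner safely, using motion prediction and a reference governor. Their aim is to close the gap between kinematic and kinodynamic planning, and their simulations point to prediction accuracy as a key factor.

In this paper we ask how far that gap can be closed. The controller in [1] can slow the governor down, but it cannot change the route. Two robots that pass through one point receive the same route, whatever their velocities. We show that this has an unavoidable cost, and that a well-chosen planner keeps the cost small.

### A. Motivation and Relevant Literature

Navigation functions [2] and vector fields over cell decompositions [3], [4] provide first-order planners with safety and convergence guarantees. Reference governors transfer these guarantees to higher-order robots [1], [5]. These results do not compare travel time with the kinodynamic optimum.

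Path parametrization [6] and corridor optimization [7] reduce travel time once a route has been chosen. State-space search approximates the global optimum under a safety margin [8], but its decisions depend on velocity. Kim and Cheong [9] bound the cost of a curvature constraint in the obstacle-free plane. Matni, Ames and Doyle [10] call for a quantitative theory of layered control. We know of no earlier bound on what the best position-only planner loses among obstacles.

The closest combinatorial result is due to Chen, Hathcock, Hershkowitz and Ravi [11]. They merge $N$ paths with a common root into a tree with $O(\log N)$ switches per route, and show with a binary tree that this order is necessary. Our Lemma 4 is a version of their theorem that allows memory, proved by the standard device of random ranking. Our lower bound uses the same tree pattern. Their theorem does not control route length and involves no dynamics. We need to control both, to serve a continuum of starts, and to force switches even when paths may be deformed freely.

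### B. Contributions and Organization of the Paper

Section II formulates the problem for rest-to-rest motion in a free space of $m$ convex cells. Section III constructs near-optimal first-order planners. Section IV proves matching lower bounds in the plane and concludes with the two main results.

- With a bound on the $n$th derivative only, the worst-case price is a factor $\Theta((\log m)^{1-1/n})$ (Theorem 1). For acceleration control this is $\Theta(\sqrt{\log m})$, whereas a shortest-path planner can lose a factor of order $\sqrt m$.
- With bounds on acceleration and speed, and cells at the scale of the braking distance, the worst-case price is $\Theta(\log m)$ stops (Theorem 2).

Section V studies the roles of dimension and planner memory. Section VI concludes.

## II. The Price of First-Order Planning: Problem Formulation

The free space $\mathcal F\subset\mathbb R^d$, $d\ge2$, is a union of $m\ge2$ convex polytopes, called *cells*, with nonempty and pairwise disjoint interiors. Its interior $\mathring{\mathcal F}$ is connected and contains the goal $x^*$. A polygon with $v$ vertices, holes allowed, has this form with $m=O(v)$.

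The robot is a point $x$ with Lipschitz $x^{(n-1)}$ and
$$\|x^{(n)}\|\le1,\qquad n\ge2. \tag{1}$$
A different input bound rescales all times by the same factor. As in [1], *zero motion* means $x^{(1)}=\dots=x^{(n-1)}=0$. A *motion* is a finite-time solution of (1) that begins and ends at zero motion. A speed limit is imposed only where stated. The positive constants $c,C,c_1,c_2,c_3$ depend only on $n$.

**Definition 1** (*Travel Times*). For a path $\gamma$, taken up to monotone reparametrization, $T(\gamma)$ is the infimum of the durations of motions that traverse $\gamma$. We also set
$$T_h(\gamma)=\inf\{T(\gamma'):\gamma'\text{ is homotopic to }\gamma\text{ in }\mathcal F\text{ with fixed endpoints}\},$$
$$T^*(z)=\inf\{T(\gamma):\gamma\text{ joins }z\text{ to }x^*\text{ in }\mathring{\mathcal F}\}.$$

Clearly $T_h\le T$, and $T$ is subadditive under concatenation.

**Definition 2** (*Planners*). A planner with domain $\mathcal D\subseteq\mathring{\mathcal F}$ assigns to each $z\in\mathcal D$ a path $\gamma_z$ in $\mathcal D$ from $z$ to $x^*$. It is *first-order* if each $\gamma_z$ is a simple arc whose remainder after any of its points $q$ is $\gamma_q$. It has *$M$ modes* if, for each $q$, at most $M$ different paths occur as remainders after a visit to $q$.

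A locally Lipschitz vector field whose orbits stay in $\mathcal D$ and converge to $x^*$ defines a first-order planner. So does a search tree whose branches do not cross.

**Problem.** *How close to $T^*(z)$ can a first-order planner keep the travel time, for all starts $z$ at once?*

We prove upper bounds for $T(\gamma_z)$, where the robot follows the reference path exactly. We prove the main lower bounds for $T_h(\gamma_z)$, where it may deform the path at will. The latter cover elastic bands [12] and, as we now record, the architecture of [1].

In that architecture a controller, locally Lipschitz in the robot state and the governor position $y$, globally asymptotically stabilizes zero motion at $y$. A motion prediction contains the future trajectory for frozen $y$. It lies in a ball about $y$ whose radius is a fixed multiple of the state error. The governor advances along the reference field only while the robot is in $\mathcal F$ and the prediction has positive distance from $\partial\mathcal F$.

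**Proposition 1** (*Governors Preserve Homotopy*). *Suppose the robot and governor start together at $z\in\mathring{\mathcal F}$ with zero motion and converge to zero motion at $x^*$. Then the robot's path is homotopic in $\mathcal F$ to the reference path $\gamma_z$.*

*Proof.* See Appendix A. ∎

## III. The Price of First-Order Planning: Planner Construction

We merge fast open-loop motions into a tree and let the robot stop at each merge. The task is to keep the stops few and cheap.

### A. Stopping, Loop Removal and Merging

**Lemma 1** (*Stopping*). *If $\|x^{(i)}\|\le S^{n-i}$ for $1\le i\le n$ on an interval $I$ of length $\Delta\le S$, then*
$$T(x|_I)\le c_1\Delta^{1/n}S^{1-1/n}. \tag{2}$$

*Proof.* See Appendix B. ∎

Integrating (1) from zero motion shows that the hypothesis holds on every piece of a motion of duration at most $S$. It also holds for a straight segment of length $S^n$ traversed at constant speed in time $S$. Hence
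$$T([p,q])\le c_1\|p-q\|^{1/n},\qquad \|z-x^*\|^{1/n}\le T^*(z)<\infty. \tag{3}$$

A fast motion may cross itself, which a first-order path cannot do.

**Lemma 2** (*Loop Removal*). *The infimum $T^*(z)$ is unchanged if only piecewise polynomial motions are allowed. The trace of any such motion, with duration $S$ and distinct endpoints, contains an injective piecewise polynomial motion with the same endpoints and duration at most $c_2S$.*

*Proof.* See Appendix C. ∎

**Lemma 3** (*Second-Order Stopping*). *Let $n=2$, with or without a speed limit. Every piece of a motion satisfies*
$$T(x|_{[s,t]})\le t-s+\|\dot x(s)\|+\|\dot x(t)\|. \tag{4}$$
*Moreover, $T^*(z)$ is approached by injective motions with semialgebraic traces.*

*Proof.* See Appendix D. ∎

A finite union of semialgebraic arcs is a finite graph, so merging is a combinatorial problem. Put
$$L=L(N,M)=1+\lceil2\log_{M+1}N\rceil .$$

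**Lemma 4** (*Path Merging; cf. [11] for $M=1$*). *Consider $N$ simple paths in a finite graph, each ending at its first vertex in a set $K$. Their starts can be joined to $K$ by routes, each made of at most $L$ forward subpaths of the given paths, so that at most $M$ route remainders issue from any point.*

*Proof.* See Appendix E. ∎

For $M=1$ the routes are simple and coincide once they meet.

### B. Near-Optimal First-Order Planners

Applying Lemma 4 directly could lose a factor $L$, because each switch may set the robot back. We avoid this by first optimizing the paths under a switching penalty.

**Proposition 2** (*Merging at One Time Scale*). *Consider $N$ injective piecewise polynomial motions of duration at most $S$, each cut at its first point in a set $K$. Their starts can be joined to $K$ by routes within their traces, with at most $M$ remainders from any point, so that every remainder $\pi$ satisfies*
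$$T(\pi)\le4c_1L^{1-1/n}S.$$

*Proof.* Form the graph of the cut traces. A *piece* is a forward subarc of one of the motions between two vertices. Its cost is its duration in that motion plus $\eta=S/L$. Let $W(v)$ be the least cost of a chain of pieces from the vertex $v$ to $K$. Then $W\le S+\eta$.

Choose a cheapest chain from each start $z$. It is simple, since a repeated vertex would allow a cheaper shortcut. Let $v$ precede $v'$ on this chain. Cutting at $v$ and $v'$ gives three chains of total cost at most $W(z)+2\eta$. The first costs at least $W(z)-W(v)$ and the last at least $W(v')$. The middle one therefore costs at most
$$W(v)-W(v')+2\eta .$$

Apply Lemma 4 to the cheapest chains. By telescoping, every route is a chain of cost at most $S+\eta+2L\eta\le4S$. It thus has at most $4L$ pieces, whose durations $\Delta_i$ sum to at most $4S$. The same holds for each remainder. By (2) and Hölder's inequality,
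$$T(\pi)\le c_1S^{1-1/n}\sum_i\Delta_i^{1/n}\le c_1S^{1-1/n}(4L)^{1-1/n}(4S)^{1/n}.\qquad∎$$

**Proposition 3** (*Multiplicative Guarantee*). *There is a first-order planner with domain $\mathring{\mathcal F}$ such that $T(\gamma_z)\le C(\log m)^{1-1/n}\,T^*(z)$ for all $z$.*

*Proof.* Let $K_0\subset\mathring{\mathcal F}$ be a closed ball of radius $R$ about $x^*$, and use radial paths in it. By (3) they satisfy $T(\gamma_z)\le c_1T^*(z)$. Put
$$S_j=2^jR^{1/n},\qquad A_j=\{z\in\mathring{\mathcal F}:T^*(z)<S_j\}.$$
By (3), the sets $A_j$ are open and exhaust $\mathring{\mathcal F}$, and $A_j$ lies in the closed ball $B_j$ of radius $S_j^n$ about $x^*$. We extend the planner successively to sets $K_j\supseteq A_j$ that are closed in $\mathring{\mathcal F}$.

At stage $j\ge1$, call a cell *active* if it meets $A_j$. In the interior of each active cell choose an *anchor* in $A_j$. Lemma 2 gives an injective motion of duration at most $c_2S_j$ from each anchor to $x^*$. Apply Proposition 2 with $M=1$ and $K=K_{j-1}$. Let $G_j$ be the union of the resulting routes. Points of $G_j$ follow their route to $K_{j-1}$ and then the existing planner.

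Now let $z\in B_j\cap\mathring{\mathcal F}$ lie in an active cell and outside $K_{j-1}\cup G_j$. Send $z$ straight toward that cell's anchor until it meets $K_{j-1}\cup G_j$. If $z$ lies in several active cells, choose any one. All later points of the segment are interior to the chosen cell, so these rules are consistent. Let $K_j$ be the union of $K_{j-1}$, $G_j$ and these points. It contains $A_j$ and is closed in $\mathring{\mathcal F}$.

By (3) and Proposition 2, each point of $K_j$ reaches $K_{j-1}$ within time $CL^{1-1/n}S_j$, where $L=L(m,1)$. Summing the geometric series gives a bound of the same form for $T(\gamma_z)$. If $z\in K_j\setminus K_{j-1}$, then $z\notin A_{j-1}$, so $T^*(z)\ge S_j/2$. ∎

Next let $n=2$ with speed limit $V$. The braking distance is $V^2/2$, and a stop and restart from top speed costs time $V$.

**Proposition 4** (*Additive Guarantee*). *Let $n=2$, impose $\|\dot x\|\le V$, and let all cells have diameter at most $V^2$. There is a first-order planner with domain $\mathring{\mathcal F}$ such that, for all $z$,*
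$$T(\gamma_z)\le T^*(z)+(14+10\log_2m)V.$$

*Proof.* Choose an interior anchor $p$ in every cell. By Lemma 3 there is an injective motion $x$ from $p$ to $x^*$ with semialgebraic trace and duration $S\le T^*(p)+V$. For $s<t$, (4) gives
$$T^*(p)\le s+V+T^*(x(s)),\qquad T^*(x(t))\le S-t+V.$$
Adding these bounds gives $t-s\le T^*(x(s))-T^*(x(t))+3V$. By (4) again,
$$T(x|_{[s,t]})\le T^*(x(s))-T^*(x(t))+5V.$$

Merge the $m$ arcs by Lemma 4, with $M=1$ and $K=\{x^*\}$. Telescoping gives $T(\gamma_q)\le T^*(q)+5VL$ for every $q$ on the resulting tree.

Send any other $z$ straight toward an anchor of a cell containing it, until it meets the tree at a point $q$. This segment takes time at most $2V$ in either direction. Hence $T(\gamma_z)\le T^*(z)+4V+5VL$, and $L\le2+2\log_2m$. ∎

These planners can be discontinuous. In the plane, regularity costs arbitrarily little.

**Proposition 5** (*Lipschitz Planners*). *Let $d=2$ and $\varepsilon>0$. In the setting of Proposition 3 or 4, there is a locally Lipschitz vector field on an open set $\mathcal D\subset\mathcal F$ of full area whose orbits stay in $\mathcal D$ and converge to $x^*$. From each $z\in\mathcal D$, some motion in $\mathring{\mathcal F}$ is homotopic to the orbit in $\mathcal F$, lies within Fréchet distance $\varepsilon$ of it, and exceeds the time bound of that proposition by at most $\varepsilon$.*

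*Proof.* See Appendix F. ∎

## IV. The Price of First-Order Planning: Worst-Case Environments

We now build a polygon in which every robot could drive straight through all junctions, but every first-order planner forces some robot to turn at each junction on its way.

### A. A Tree of Crossings

Use coordinates $(u,y)$. For $k\ge2$ put
$$a=2^{-k}k^{-n},\qquad\tau=\beta a,\qquad w=\tau^n,$$
where $\beta=\beta(n)\le1/8$ is fixed in Appendix H.

Take a complete binary tree with leaves at level $0$ and root at level $k$. The root has height $0$. A node of level $j$ and height $h$ has an upper and a lower child, at heights $h\pm2^ja$. To this node we assign the *room*
$$[3j,3j+1]\times[h-\tfrac32 2^ja,\;h+\tfrac32 2^ja].$$
For $j\ge1$ we also assign a *junction*. With $\bar u=u-(3j-1)$ and $\alpha=2^ja$, it is the union of the rising and falling strips
$$\{|\bar u|\le1,\ |y-h-\alpha\bar u|\le w\},\qquad\{|\bar u|\le1,\ |y-h+\alpha\bar u|\le w\}.$$
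The strips form an X. Their four vertical ends are its *mouths*. The left mouths open into the children's rooms, and both right mouths open into the node's own room. The two right arms and this room enclose a triangular obstacle.

Let $\mathcal F_k$ be the union of all rooms and junctions, with $x^*$ at the center of the root room. By induction, the subtree of a node lies in $|y-h|\le(2^{j+1}-\frac12)a$. Heights at level $j$ are $2^{j+2}a$ apart, so these subtrees are disjoint. The polygon $\mathcal F_k$ splits into $O(2^k)$ cells of diameter at most $1$.

**Lemma 5** (*Fast Motions*). *For $z$ interior to a leaf room, $T^*(z)\le Ck^{1/n}$. For $n=2$ with speed limit $1$, $T^*(z)\le3k+C$.*

*Proof.* See Appendix G. ∎

A *pass* is a time interval in which a path runs inside a junction from one mouth to another, touching no mouth in between. It is a *turn* if the two mouths belong to different strips.

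**Lemma 6** (*Slow Turns*). *If a solution of (1) makes a turn lasting at least $\tau$, then the turn contains an interval of length $1$ at whose midpoint $|\dot u|\le1/8$.*

*Proof.* See Appendix H. ∎

### B. Forced Turns and Sharp Bounds

**Proposition 6** (*Forced Turns*). *Suppose the domain of a first-order planner meets the interior of every leaf room of $\mathcal F_k$. Then it contains a point $z$, interior to a leaf room, such that every path homotopic to $\gamma_z$ makes a turn in each of $k$ different junctions.*

*Proof.* Choose a point of the domain inside each leaf room, and let $G$ be the compact union of their paths. In each leaf room, draw the horizontal segment from the chosen point to the left wall. Select the leftmost point $z$ of $G$ on this segment. Then $\gamma_z\subseteq G$. Prepending the segment from the wall to $z$ therefore gives a simple arc $\Gamma_z$. Any two of these arcs are disjoint until they merge.

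Fix a node of level $j\ge1$ and height $h$. Let $I(\gamma)$ be the algebraic number of left-to-right crossings of the section $\bar u=\frac12$ of its upper right arm. The section has both ends on $\partial\mathcal F_k$, so $I$ is a homotopy invariant.

Suppose a path from a leaf room below this node to $x^*$ makes no turn at this junction. Excursions that return to the same mouth contribute nothing to $I$, and neither do passes along the falling strip. Each pass along the rising strip contributes $+1$ if it leaves the lower child's subtree and $-1$ if it enters it. Therefore
$$I=0\ \text{ for a start below the upper child},\qquad I=1\ \text{ for a start below the lower child}. \tag{5}$$

Let $z^+$ and $z^-$ be selected starts below the upper and lower child. Follow $\Gamma_{z^+}$ to the merge point, and then follow $\Gamma_{z^-}$ backward. This is a simple arc $\sigma$ with
$$I(\sigma)=I(\gamma_{z^+})-I(\gamma_{z^-}).$$
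Close $\sigma$ outside $\mathcal F_k$ by going left to $u=-1$, then up, then right. The result is a Jordan curve. It is clockwise, because its leftmost side runs upward. Its winding number about any point off the curve is thus $0$ or $-1$.

We compute this number at the point $(3j-\frac12,h)$ of the triangular obstacle. Draw a curve from this point straight up to height $h+2^{j+1}a$ and then left to infinity. It misses the closing arc and meets $\mathcal F_k$ only in the section defining $I$. The winding number is therefore $-I(\sigma)$, and so
$$I(\gamma_{z^+})-I(\gamma_{z^-})\in\{0,1\}.$$

Consequently $\gamma_{z^+}$ and $\gamma_{z^-}$ cannot both satisfy (5). This holds for every such pair, so the node has a child below which *all* selected starts violate (5). Descend from the root, always to such a child. The start in the leaf reached violates (5) at all $k$ of its junctions, and so does every homotopic path. ∎

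Combining this with the constructions of Section III gives the main results.

**Theorem 1** (*Price of First-Order Planning*). *Let $d=2$ and $n\ge2$.*

*(a) Every free space with $m$ cells has a first-order planner with domain $\mathring{\mathcal F}$ such that*
$$T(\gamma_z)\le C(\log m)^{1-1/n}\,T^*(z)\quad\text{for all }z.$$

*(b) For all large $m$, there is a free space with at most $m$ cells in which every first-order planner with dense domain has a start $z\ne x^*$ with*
$$T_h(\gamma_z)\ge c(\log m)^{1-1/n}\,T^*(z).$$

*Proof.* Part (a) is Proposition 3. For (b), take $\mathcal F_k$ with $k=\log_2m-O(1)$ and take $z$ from Proposition 6. A motion homotopic to $\gamma_z$ makes $k$ disjoint turns.

Suppose all of them end before time $k$. Until then the speed is at most $k^{n-1}$. Each turn visits the intersection of the strips, where $|\bar u|\le w/\alpha\le\frac12$, so it covers distance at least $1$. It thus lasts at least $k^{1-n}\ge\tau$. By Lemma 6 each turn lasts at least $1$, a contradiction.

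Hence $T_h(\gamma_z)\ge k$, while $T^*(z)\le Ck^{1/n}$ by Lemma 5. ∎

**Theorem 2** (*Price under a Speed Limit*). *Let $d=n=2$, impose $\|\dot x\|\le V$, and let cells have diameter at most $V^2$.*

*(a) Every free space with $m$ cells has a first-order planner with domain $\mathring{\mathcal F}$ such that $T(\gamma_z)\le T^*(z)+(14+10\log_2m)V$ for all $z$.*

*(b) For all large $m$, there is a free space with at most $m$ cells in which every first-order planner with dense domain has a start $z$ with $T_h(\gamma_z)\ge T^*(z)+(\frac38\log_2m-C)V$.*

*Proof.* Part (a) is Proposition 4. For (b), scale to $V=1$ and use the same $\mathcal F_k$ and $z$. Each turn now lasts at least $1\ge\tau$. On the unit interval given by Lemma 6 we have $\dot u\le\frac18+\frac12$. The net horizontal displacement is at least $3k-1$, and $\dot u\le1$ throughout. The duration is therefore
$$\int\dot u\,dt+\int(1-\dot u)\,dt\ \ge\ 3k-1+\tfrac38k .$$
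Compare this with Lemma 5. ∎

The proof of Theorem 1(b) does not use zero motion at the end, or arrival in finite time. By Proposition 1 it therefore applies to the governed motions of [1]. A run from $z$ that respects (1) cannot settle in the goal room before time $k$, even with exact motion prediction.

The choice of planner in Theorem 1(a) matters. A zigzag corridor whose $k$ bends are halves of our junctions takes time at least $k$, by the same argument. Add a longer bypass made of three straight corridors of total length $O(k)$. It takes time $O(k^{1/n})$ by (3). Here $m=O(k)$, so the shortest-path planner loses a factor $\Omega(m^{1-1/n})$.

## V. The Price of First-Order Planning: Dimension and Memory

The growing loss in Theorem 1 arises because reference paths cannot cross. It disappears when they can avoid each other, or when the planner can tell them apart.

**Theorem 3** (*A Third Dimension or One Bit*). *There is a planner with domain $\mathring{\mathcal F}$ and $T(\gamma_z)\le C\,T^*(z)$ for all $z$ that is first-order if $d\ge3$ and has two modes if $d=2$.*

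*Proof.* Repeat the proof of Proposition 3. At stage $j$, instead of merging the anchor motions, translate each by a small vector. The anchors stay in $A_j$ and inside their cells. The motions stay in $\mathring{\mathcal F}$ and end in $K_0$.

The translations for which $r$ given arcs share a point form a Lipschitz image of a $(d+r)$-dimensional set in $\mathbb R^{rd}$. This set has measure zero for $r=2$, $d\ge3$, and for $r=3$, $d=2$. We can therefore make the arcs disjoint if $d\ge3$, and free of triple points if $d=2$.

Use each arc as its own route until it meets $K_{j-1}$. By (2), every remainder takes time at most $c_1c_2S_j$. At a double point $q$, let $\gamma_q$ be either remainder. The rest of the proof is unchanged. ∎

This argument needs room to move paths. If the planner must stay on a given network, the loss returns, and its dependence on memory is also sharp.

**Theorem 4** (*Memory on a Fixed Network*). *Consider $N$ piecewise polynomial motions in $\mathbb R^d$ from starts $z_i\ne x^*$ to $x^*$, with durations $S_i$. For every $M\ge1$, some $M$-mode planner confined to their traces satisfies*
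$$T(\gamma_{z_i})\le C(1+\log_{M+1}N)^{1-1/n}S_i\quad\text{for all }i.$$
*For every $k\ge1$ there are $N=(M+1)^k$ such motions in the plane for which every $M$-mode planner confined to their traces, and defined at their starts, has $T(\gamma_{z_i})\ge ck^{1-1/n}S_i$ for some $i$.*

*Proof.* See Appendix I. ∎

Thus a constant factor on arbitrary networks requires $\Theta(\log N)$ bits of planner state.

## VI. Conclusions

For rest-to-rest motion in polygons, planning from position alone costs a factor $\Theta((\log m)^{1-1/n})$ in the worst case. Under acceleration and speed limits it costs $\Theta(\log m)$ stops, with cells at the scale of the braking distance. First-order planners can therefore be nearly optimal for all starts at once. The remaining gap cannot be closed by better motion prediction, but one bit of route memory reduces the factor to a constant.

Our upper bounds take near-optimal open-loop motions as input and assume well-timed path following. We claim no running time for finding these motions, and no travel-time guarantee for the particular governor of [1]. The lower bounds concern the worst start, and their corridors have width polynomially small in $m$. The additive bound is proved only for $n=2$. Higher orders under a speed limit and nonholonomic robots remain to be studied.

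## Appendix: Proofs

### A. Proof of Proposition 1

Freeze the governor at time $t$, and let $H(t,s)$ be the robot position after a further time $s$. Put $H(t,\infty)=y(t)$ and $H(\infty,s)=x^*$.

The map $H$ is continuous on $[0,\infty]^2$. At finite arguments this is continuous dependence on data. At infinite arguments it follows from convergence and the ball bound on the prediction, by which a small state error confines the entire frozen future. Also $H(0,s)=z$.

The set $E$ of times with $H(t,\cdot)\subset\mathcal F$ is closed. It contains $0$ and every time at which the governor may move. Suppose $t\notin E$, and let $t_0$ be the last earlier time in $E$. The governor is frozen on $[t_0,t]$, so $H(t,\cdot)$ is a tail of $H(t_0,\cdot)$, a contradiction. Thus $H$ is the required homotopy. ∎

### B. Proof of Lemma 1

Let $\varphi$ be the polynomial with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(t)$ proportional to $t^{n-1}(1-t)^{n-1}$. For $I=[s,s+\Delta]$, the curve $t\mapsto x(s+\Delta\varphi(t/U))$ on $[0,U]$ has zero motion at both ends. By the chain rule its $n$th derivative is bounded by
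$$CU^{-n}\sum_{i=1}^nS^{n-i}\Delta^i\le CnU^{-n}S^{n-1}\Delta .$$
Choose $U$ so that the right side equals $1$. ∎

### C. Proof of Lemma 2

Given a motion in $\mathring{\mathcal F}$, replace its input by its averages over a fine partition. The state changes uniformly by $o(1)$. Restore the final state by adding a Hermite polynomial of degree $2n-1$ with zero initial state, which is $o(1)$ in $C^n$. Slowing down by a factor $1+o(1)$ restores (1), and any speed limit. This proves the first claim.

A piecewise polynomial motion is a finite walk, possibly with pauses, on a finite graph. Erase its loops chronologically, counting pauses as loops. There remain intervals $I_1,\dots,I_p$ whose images concatenate to a simple arc. On each gap between them the motion returns to the point where the gap began.

Let $J_i$ run from the beginning of $I_i$ to the beginning of $I_{i+n-1}$, or to $S$ if $i+n-1>p$. Fix a unit vector $e$. In the first case $J_i$ contains $n-1$ gaps, so $e\cdot\dot x$ has $n-1$ distinct zeros there. By Rolle's theorem, $e\cdot x^{(r)}$ vanishes somewhere in $J_i$ for each $1\le r<n$. In the second case these derivatives vanish at $S$.

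Integrating down from (1) gives $\|x^{(r)}\|\le|J_i|^{n-r}$ on $J_i$. The polynomial time change of Appendix B then traverses $x|_{I_i}$ in time at most $c_1|J_i|$. Almost every time lies in at most $n-1$ of the $J_i$. The total duration is thus at most $c_1(n-1)S$. ∎

### D. Proof of Lemma 3

Let $v_0=\|\dot x(s)\|$ and $v_1=\|\dot x(t)\|$. For $\sigma\in(s,t)$ define
$$\mu_0=1-\frac{v_0^2}{(v_0+\sigma-s)^2},\qquad\mu_1=1-\frac{v_1^2}{(v_1+t-\sigma)^2},\qquad\mu=\min(\mu_0,\mu_1).$$
Run the clock $\sigma$ at rate $\sqrt\mu\le1$. The new velocity is $\sqrt\mu\,\dot x$, which vanishes at both ends and respects any speed limit. The new acceleration is $\mu\ddot x+\frac12\mu'\dot x$.

Since $\|\dot x(\sigma)\|\le\min(v_0+\sigma-s,\;v_1+t-\sigma)$, we have $\frac12|\mu'|\,\|\dot x\|\le1-\mu$ almost everywhere. So (1) holds. With $\Delta=t-s$,
$$\int_s^t\mu_i^{-1/2}d\sigma=\sqrt{\Delta^2+2v_i\Delta}\le\Delta+v_i .$$
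Now (4) follows from $\mu^{-1/2}\le\mu_0^{-1/2}+\mu_1^{-1/2}-1$.

By Taylor's formula, the speed at either end of a closed loop of duration $\theta$ is at most $\theta/2$. By (4), stopping at both ends costs at most the time $\theta$ saved by deleting the loop. The approximation and loop erasure of Appendix C now give the second claim. ∎

### E. Proof of Lemma 4

Rank the paths uniformly at random. A traveler starts on its own path. At each vertex outside $K$, it keeps its current path if that path is among the $M$ best through the vertex. Otherwise it switches to the best one. The remainder of a route is determined by the current path, and only the $M$ best paths through a point can be in use on leaving it. This gives the bound on remainders.

Fix a start. Let $\rho_s$ be the number of paths ranked ahead of the current path after $s$ switches, with $\rho_s=0$ if fewer switches occur. Condition on this current path, on the set $B$ of paths ahead of it, and on the order of the other paths.

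Permuting $B$ changes neither the history so far nor the vertex of the next switch. Indeed, each test only counts paths ahead of a path outside $B$. Each earlier switch selected a path outside $B$, so no member of $B$ passed through its vertex. The order of $B$ is therefore conditionally uniform.

If another switch occurs, its vertex lies on $b\ge M$ members of $B$. The expected number of paths ahead of all these is $(\rho_s-b)/(b+1)\le\rho_s/(M+1)$. Thus
$$\mathbb E\rho_s\le(N-1)(M+1)^{-s}.$$
Switch number $s+1$ requires $\rho_s\ge1$. For $s=L-1$, the probability that any of the $N$ travelers makes it is at most $N(N-1)(M+1)^{-s}<1$. ∎

### F. Proof of Proposition 5

We approximate the planner by a tree of triangles, and then build a field on that tree in the manner of [3].

*Successor tree.* Triangulate $\mathcal F$ with mesh at most $\delta$. Let $G$ be the union of the planner's paths from one interior point of each of these coarse triangles. It is a finite tree. Let $\ell(q)$ be the length of $\gamma_q$.

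Refine the triangulation until any two points of $G$ in one triangle are within distance $\delta$ along $G$. Choose both triangulations with $x^*$ interior to a triangle. Order the points of $G$ by $\ell$, breaking ties by coordinates. For a fine triangle $Q$ that meets $G$, let $q_Q$ be its least point of $G$.

If $q_Q\ne x^*$, some triangle containing $q_Q$ has a smaller least point. Let the successor of $Q$ be the next triangle on a shortest edge-adjacent walk, among triangles containing $q_Q$, to such a triangle. If $Q$ misses $G$, use a shortest walk inside its coarse triangle to a triangle that meets $G$. These successors have no cycles and lead to the goal triangle.

*Vector field.* The *exit* of a triangle is the open edge it shares with its successor. Let $\mathcal D$ consist of the open triangles and their exits. The *side coordinates* of $Q$ are its barycentric coordinates that vanish on non-exit edges.

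Choose a target $g_Q$ interior to the successor, so near the midpoint of the exit that the side coordinates of $Q$ are positive there. For the goal triangle take $g_Q=x^*$. For some $\kappa>0$, the side coordinates of every $Q$ are at least $2\kappa$ at $g_Q$ and at the targets of its predecessors. The *core* of $Q$ is the part where all side coordinates are at least $\kappa$.

On $Q\cap\mathcal D$ let $g$ be a locally Lipschitz convex combination of these targets. Require it to equal $g_Q$ on the core and the exit, and to equal each predecessor's target on that predecessor's exit. Sets with different prescribed values are disjoint and closed in $\mathcal D$, so a partition of unity provides $g$. The definitions agree across exits.

Take the field $\dot q=g(q)-q$. In $Q$, each side coordinate satisfies $\dot\lambda\ge2\kappa-\lambda$. An orbit can therefore leave only through the exit. If it does not leave first, it enters the core and heads straight for $g_Q$. Every orbit thus follows the successors and converges to $x^*$.

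*Travel time.* The orbit from $z$ stays in a coarse triangle until it reaches a fine triangle that meets $G$. Let $q_0,q_1,\dots,x^*$ be the least points of the triangles visited from then on. Consecutive ones are within $\delta$ along $G$, and $\ell(q_i)$ is nonincreasing.

By induction, each $q_i$ is within $\delta$ of $\gamma_{q_0}$ along $G$. A step whose tree path meets $\gamma_{q_0}$ ends within $\delta$ of it. Any other step stays in one side branch, where the distance to $\gamma_{q_0}$ is $\ell$ minus a constant and so does not grow.

Matching equal values of $\ell$ shows that the orbit is within Fréchet distance $O(\delta)$ of $[z,q_0]$ followed by $\gamma_{q_0}$. For small $\delta$ the two paths are homotopic, because the polyhedron $\mathcal F$ is a neighborhood retract. The segment takes time $O(\delta^{1/n})$, and $T^*(q_0)\le T^*(z)+O(\delta^{1/n})$. Take $\delta$ small enough. ∎

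### G. Proof of Lemma 5

From the leaf room, follow the center line of a strip straight through each junction. In each intermediate room, join the incoming and outgoing lines smoothly within the room. At level $j$, the joining graph can be taken as a translate of $2^ja$ times one of four fixed profiles. We obtain a graph $y=f(u)$ over $[1,3k]$ in $\mathring{\mathcal F}_k$ with $|f^{(i)}|\le Ck^{-n}$ for $1\le i\le n$.

Set $u=1+(3k-1)\varphi(t/U)$, with $\varphi$ from Appendix B. The chain rule gives $\|x^{(n)}\|\le CkU^{-n}$, so $U=O(k^{1/n})$ suffices. The straight moves in the leaf and root rooms take time $O(1)$.

For $n=2$ with speed limit $1$, move $u$ from rest to rest with $|\dot u|,|\ddot u|\le1$ in time $3k$. The speed and acceleration along the graph are at most $1+Ck^{-2}$. Slowing down by this factor costs time $O(1)$. ∎

### H. Proof of Lemma 6

Put $p_\pm=y-h\pm\alpha\bar u$. During the turn, $\min(|p_+|,|p_-|)\le w=\tau^n$ and $|p_\pm^{(n)}|\le2$.

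Take any window of length $\tau$ in the turn, with $2n-1$ equally spaced sample times. One of the two functions, say $p$, has $|p|\le\tau^n$ at $n$ of them. Its interpolating polynomial at those times has $i$th derivative $O(\tau^{n-i})$. By Rolle's theorem, the $i$th derivative of the interpolation error is at most $2\tau^{n-i}$. Hence, for some $c_3\ge1$,
$$|p^{(i)}|\le c_3\tau\quad\text{for }0\le i<n \tag{6}$$
throughout the window. Fix $\beta=1/(8c_3)$, so that $c_3\tau=a/8$.

The times at which (6) holds for $p_+$, and those at which it holds for $p_-$, form two closed sets that cover the turn. At a mouth of one strip, the function of the other strip has magnitude at least $2\alpha-w>a/8$. So each set contains one end of the turn, and by connectedness they share a time $t_*$.

Since $2\alpha\bar u=p_+-p_-$ and $\alpha\ge a$, we have $|\bar u^{(i)}(t_*)|\le1/8$ for $0\le i<n$. For times in the turn with $|t-t_*|\le\frac12$, Taylor's formula gives
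$$|\bar u(t)|\le\tfrac18e^{1/2}+\tfrac18<1 .$$
The turn has $|\bar u|=1$ at both ends, so it contains $[t_*-\frac12,t_*+\frac12]$. ∎

### I. Proof of Theorem 4

*Upper bound.* Remove loops by Lemma 2 and group the motions by dyadic ranges of $S_i$. Treat the groups in increasing order with Proposition 2, taking for $K$ the goal together with all earlier routes. At each new point $q$, choose one remainder as $\gamma_q$. Summing the geometric series gives the bound.

*Lower bound.* Use a complete $(M+1)$-ary tree of depth $k$. Give each node an open horizontal band, divided equally among its children, and let $h$ be its middle height. A node of level $j$ has the exit point $(3j+1,h)$.

For $j\ge1$, draw a segment over $[3j-2,3j]$ from each child's exit point through the crossing $(3j-1,h)$. These $M+1$ segments have distinct slopes. Continue each within the band to the node's exit point, as a piecewise polynomial graph that joins the adjacent segments in a $C^n$ manner. The leaves' exit points are the starts, and the root's is $x^*$. After sufficient vertical compression, the time law of Appendix G traverses each leaf-to-root graph in time $S_i\le Ck^{1/n}$.

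A child's branch consists of its subtree and its segment up to the crossing. It is attached to the rest of the network only at that crossing. Consider the moment when a motion leaves this branch for the last time. If it is not at zero motion, its first nonzero derivative is parallel to the child's segment. By Taylor's formula it then continues straight along that segment.

Straight continuations for the $M+1$ children would give $M+1$ different remainders at the crossing. So some child has none. Every motion that follows a planner path from below this child must reach zero motion at the crossing.

Descending through such children gives a start whose motion stops at $k$ crossings. These crossings and the start are at mutual distance at least $1$. Covering distance $1$ from zero motion takes time at least $1$, so $T(\gamma_{z_i})\ge k$. ∎
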